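# Comparison of formulations for packing Steiner trees by one replacement argument

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short proof of Chopra's ranking of three LP-relaxations for packing Steiner trees in a graph with edge capacities and nonnegative lengths. The ranking says that the undirected bound is at most the directed bound, which is at most the explicit bound. We read the three relaxations as having the same rows and different columns, so that one replacement argument gives both inequalities. The proof uses no outside result. We also verify that each inequality can be strict, and derive Chopra's two accompanying equalities.

**Keywords:** Steiner tree packing, LP-relaxation, dominated column.

## 1. Introduction

Our subject is the strength of linear programming bounds for packing Steiner trees, a model of global routing in circuit layout (see Lengauer [9]). The data are as follows.

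Let $G=(V,E)$ be a finite undirected graph in which edge $e$ has a positive integer capacity $c_e$ and a length $w_e\ge 0$. There are $k$ *nets*, and net $i$ has a nonempty set $N_i\subseteq V$ of *terminals*. A *Steiner tree* for net $i$ is a tree in $G$ that contains $N_i$. One tree is to be chosen for each net. All capacities may be raised by a common amount $u\ge0$, and at most $c_e+u$ of the chosen trees may contain $e$. The cost is $Mu$ plus the total length of the trees, where $M>0$ is a constant. For large $M$, this is the *unconstrained global routing* problem.

Integer programming models for routing have been studied by Lengauer [9], Raghavan and Thompson [11], and Grötschel et al. [8]. Chopra [3, theorem 2.4.1] proved that the LP bounds $V_1,V_2,V_3$ of the undirected, directed and explicit formulations satisfy $V_1\le V_2\le V_3$. His proof consists of two propositions. Each defines a change of variables and then computes its effect on the objective, the cut inequalities and the load inequalities.

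The shortest other route that we know also treats the two inequalities separately. The first follows by projecting arc variables onto edge variables, as is done for one net by Chopra and Rao [4] (see also Goemans and Myung [7]). The second follows by identifying the explicit relaxation with a net-by-net convexification of the directed formulation, in the sense of Geoffrion [6]. A closely related conversion of directed components into arcs is due to Polzin and Vahdati Daneshmand [10] (see Chakrabarty et al. [2, lemma 1.2]).

Our aim is to replace the two arguments by one. The explicit formulation has no cut rows, but its equation for a net can serve as the row of *every* cut of that net. The three relaxations then differ only in their columns, and it suffices to compare one column with those that replace it. This is the idea of column domination in set covering (see Beasley [1]).

The two elementary facts about graphs that we use also occur in [3], and performing all our replacements reproduces the changes of variables given there. Our contribution is the common description, which makes the six separate computations unnecessary and needs no convex hull or projection.

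In sections 2.1–2.3, we state the formulations. Section 2.4 contains the proof of the ranking, and section 2.5 treats two equivalent relaxations. Section 3 concludes.

We write $[s,t]$ for an edge and $(s,t)$ for an arc. An infeasible minimization problem has value $+\infty$.

## 2. Integer programming formulations

We state the LP-relaxations directly. The integer programs are obtained by requiring $x$, $y$ or $z$ to be integer.

Choose any *root* $r_i\in N_i$ for each net. A *cut of net $i$* is a set $X\subseteq V$ that contains $r_i$ but not all of $N_i$. An edge *crosses* $X$ if exactly one of its ends is in $X$. An arc $(s,t)$ *leaves* $X$ if $s\in X$ and $t\notin X$.

### 2.1. THE UNDIRECTED FORMULATION

There is a variable $x_{i,e}$ for each net $i$ and edge $e$. The relaxation LP1 minimizes $Mu+\sum_{i,e}w_ex_{i,e}$ over $x\ge0$, $u\ge0$, subject to

$$\sum_{e\text{ crosses }X}x_{i,e}\ge1\qquad\text{for each net } i \text{ and each cut } X \text{ of net } i,\tag{2.1}$$

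$$\sum_i x_{i,e}\le c_e+u\qquad\text{for each } e\in E.\tag{2.2}$$

Its value is $V_1$. A bipartition of $V$ that separates $N_i$ has exactly one side containing $r_i$, so (2.1) lists all the undirected Steiner cut inequalities.

### 2.2. THE DIRECTED FORMULATION

Each edge $e=[s,t]$ gives two arcs $(s,t)$ and $(t,s)$, both of length $w_e$. Let $A$ be the set of these arcs. There is a variable $y_{i,a}$ for each net $i$ and arc $a$. The relaxation LP2 minimizes $Mu+\sum_{i,a}w_ay_{i,a}$ over $y\ge0$, $u\ge0$, subject to

$$\sum_{a\text{ leaves }X}y_{i,a}\ge1\qquad\text{for each net } i \text{ and each cut } X \text{ of net } i,\tag{2.3}$$

$$\sum_i\big(y_{i,(s,t)}+y_{i,(t,s)}\big)\le c_e+u\qquad\text{for each } e=[s,t]\in E.\tag{2.4}$$

Its value is $V_2$.

### 2.3. THE EXPLICIT FORMULATION

There is a variable $z_{i,T}$ for each net $i$ and each Steiner tree $T$ for that net. Write $w(T)=\sum_{e\in T}w_e$. The relaxation LP3 minimizes $Mu+\sum_{i,T}w(T)z_{i,T}$ over $z\ge0$, $u\ge0$, subject to

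$$\sum_T z_{i,T}=1\qquad\text{for each net } i,\tag{2.5}$$

$$\sum_i\sum_{T\ni e}z_{i,T}\le c_e+u\qquad\text{for each } e\in E.\tag{2.6}$$

Its value is $V_3$.

### 2.4. RANKING THE LP-RELAXATIONS

**THEOREM 2.4.1** (Chopra [3])

For every instance and every choice of roots,

$$V_1\le V_2\le V_3 .$$

*Proof*

Say that a variable of net $i$ *uses* edges and *covers* cuts of net $i$ according to the following table.

| Variable | Edges it uses | Cuts it covers |
|---|---|---|
| $z_{i,T}$ | the edges of $T$ | all |
| $y_{i,a}$ | the edge underlying $a$ | those that $a$ leaves |
| $x_{i,e}$ | $e$ | those that $e$ crosses |

For any nonnegative values of $x,y,z$, let the *traffic* $U_e$ be the sum of the variables that use $e$. Let the *coverage* of a cut of net $i$ be the sum of the variables of net $i$ that cover it. A point of one relaxation is regarded as having the other two kinds of variables equal to zero.

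In all three relaxations, the objective is $Mu+\sum_e w_eU_e$ and the load inequalities are $U_e\le c_e+u$. Conditions (2.1) and (2.3) say that every coverage is at least one, and (2.5) implies this.

To *replace* a variable by a set of new variables, add its value to each of them and then set it to zero. We replace

- **(a)** $z_{i,T}$ by the variables $y_{i,a}$ of the arcs of $T$, directed away from $r_i$;
- **(b)** $y_{i,a}$ by the variable $x_{i,e}$ of the underlying edge.

The new variables together use the same edges as the old one, each exactly once. Hence no traffic changes. Moreover, each cut $X$ covered by the old variable is covered by a new one. In (a), the path in $T$ from $r_i$ to a terminal outside $X$ has an arc leaving $X$. In (b), if $a$ leaves $X$, then $e$ crosses $X$. Hence no coverage decreases.

Keep $u$ fixed. Applying (a) to every tree variable thus turns any feasible point of LP3 into a feasible point of LP2 of equal cost. Applying (b) to every arc variable does the same from LP2 to LP1. □

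*Remark 2.4.1*

Since $u$ and all traffics are preserved, the proof uses no property of $w$, $c$ or $M$. It applies unchanged to any common objective and common side constraints that depend only on $u$ and the traffics, with infima in place of minima.

Chopra also observed that each inequality can be strict. We check this on two standard Steiner tree examples. Both have one net, and $w_e=c_e=1$ on every edge.

For $V_1<V_2$, take a triangle whose three nodes are terminals. Two edges cross every cut, so $x\equiv\frac12$, $u=0$ is feasible and $V_1\le\frac32$. For each of the two nodes $s$ other than the root, (2.3) with $X=V-\{s\}$ requires total value at least one on the arcs entering $s$. These two sets of arcs are disjoint, so $V_2\ge2$.

For $V_2<V_3$, join the root $r$ to three nonterminals $v_1,v_2,v_3$. For $1\le p<q\le3$, add a terminal $t_{pq}$ joined to $v_p$ and $v_q$. Set $u=0$. Give value $\frac12$ to the nine arcs of the form $(r,v_p)$, $(v_p,t_{pq})$ or $(v_q,t_{pq})$, and value zero to the others. These nine arcs contain two arc-disjoint paths from $r$ to each $t_{pq}$. Thus (2.3) holds, and $V_2\le\frac92$.

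On the other hand, a Steiner tree contains a neighbour of each $t_{pq}$, and no $v_p$ is adjacent to all three. The tree therefore contains at least two nonterminals as well as the four terminals. It has at least five edges, so $V_3\ge5$.

### 2.5. TWO EQUIVALENT RELAXATIONS

For completeness, we derive the two equalities that accompany the ranking in [3]. They are not needed for theorem 2.4.1, and the arguments are condensed versions of those in [3].

For a Steiner tree $T$ of net $i$, let $\chi^{i,T}\in\mathbb R^A$ be the incidence vector of its arcs when directed away from $r_i$. The Steiner arborescence polyhedron of net $i$ is

$$P_i=\operatorname{conv}\{\chi^{i,T}\mid T\text{ is a Steiner tree for net }i\}+\mathbb R^A_+ .$$

Let LP4 be LP2 with the added conditions $y_i\in P_i$ for all $i$, where $y_i=(y_{i,a})_{a\in A}$, and let $V_4$ be its value. A nonempty $P_i$ is full-dimensional, so this amounts to adding all its facet-defining inequalities.

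**PROPOSITION 2.5.1** (Chopra [3])

For nonnegative lengths, $V_3=V_4$.

*Proof*

Replacement (a) turns a feasible point $(z,u)$ of LP3 into a feasible point of LP2 of equal cost, with $y_i=\sum_Tz_{i,T}\chi^{i,T}$. By (2.5), $y_i\in P_i$. Hence $V_4\le V_3$.

Conversely, let $(y,u)$ be feasible for LP4. By the definition of $P_i$, there is a vector $z\ge0$ satisfying (2.5) such that $y_i\ge\sum_Tz_{i,T}\chi^{i,T}$ for all $i$. On every edge, the traffic of $z$ is then at most that of $y$. So $(z,u)$ is feasible for LP3, and it costs no more than $(y,u)$ because $w\ge0$. □

The multi-commodity flow relaxation LP5 extends the model of Wong [12] to several nets. It is obtained from LP2 by replacing (2.3) with the following requirement: for each net $i$ and each $s\in N_i-\{r_i\}$, there is a nonnegative flow of value one from $r_i$ to $s$ that carries at most $y_{i,a}$ on each arc $a$. The bound applies to each flow separately, and the flows do not enter the objective. Let $V_5$ be the value of LP5.

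**PROPOSITION 2.5.2** (Chopra [3])

$$V_2=V_5 .$$

*Proof*

We use the max-flow min-cut theorem of Ford and Fulkerson [5] in the following form. In a finite directed graph with nonnegative arc capacities and distinct nodes $r,s$, a flow of value one from $r$ to $s$ exists if and only if, for every node set containing $r$ but not $s$, the arcs leaving it have total capacity at least one.

Apply this with capacities $y_i$, source $r_i$ and each sink $s\in N_i-\{r_i\}$. The required flows exist exactly when (2.3) holds. Hence LP2 and LP5 admit the same pairs $(y,u)$, at the same cost. □

## 3. Conclusions

We set out to prove the ranking of the undirected, directed and explicit relaxations by a single argument. Once a tree variable is read as covering every cut of its net, both inequalities follow from one observation: a variable can be replaced by variables of the next weaker formulation without changing any traffic or decreasing any coverage. With section 2.5, this recovers the whole comparison in [3],

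$$V_1\le V_2=V_5\le V_3=V_4 ,$$

and each of the two inequalities can be strict even for one net.
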